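# A Sharp Disturbance Threshold for Learning Safety Certificates from Convergent Trajectories of Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust control barrier certificates for unknown discrete-time polynomial systems can be learned from a single trajectory, using all monomials up to an assumed degree $d$. We ask how large a disturbance this allows when the trajectory comes from a safe, stabilizing feedback. Fix a plant with $n$ states and a number $M$ of trajectories, and let $d\to\infty$. Under a generic non-resonance condition, and for almost all initial states, the critical disturbance amplitude is
$$\exp\Big(-\big(\mathcal S/M+o(1)\big)\,\frac{d^{n+1}}{(n+1)!}\Big).$$
Below it, slightly more samples than monomials certify safety. Above it, no record of any length does so, if the realized disturbances are at most half their bound. The constant $\mathcal S$ is an integral over a Newton–Okounkov body. It is at most the volume contraction rate at the equilibrium, with equality for linear closed loops, and nonlinearity can make it strictly smaller. If the plant has one stable mode that the input does not affect, no bounded experiment with $M$ trajectories improves the order $d^{n+1}$.

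## I. Introduction

Direct data-driven control replaces a model by the set of all models that explain a record of measurements [2], [3]. For polynomial systems, this has led to stabilizing controllers [4] and safety controllers [5]. Akbarzadeh, Ashoori and Lavaei [1] use it to construct robust control barrier certificates (R-CBCs) in discrete time, and [6] shortens the required record using physical side information.

The method of [1] has two attractive features. It needs only *one trajectory*, subject to a rank condition. It also needs only an *upper bound* on the degree of the dynamics, since unnecessary monomials may stay in the dictionary. However, a quadratic R-CBC with decay rate below one forces undisturbed trajectories to converge exponentially. A plant that operates safely in this sense soon stops exciting its monomials of high degree. This raises the question of how much disturbance is allowed if the plant is to be certified from its own operating record.

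Existing results do not determine this level. Boullé et al. [7] prove that noiseless identification from one experiment succeeds either almost always or never, and they name stability under noise as a next step. The conditioning of dictionaries along stationary trajectories is studied in [8], and many short trajectories are recommended on numerical grounds in [9]. For linear plants, [10] relates noise tolerance to the duration of an experiment.

The closest mathematical results known to us concern Vandermonde and Krylov matrices [11], and polynomials that are small on exponential curves under Diophantine conditions [12], [13]. Our setting differs in three respects. First, the dynamics are nonlinear, and the nonlinear terms can change the leading constant. Second, we allow the entire infinite orbit, and several orbits. Third, the samples are disturbed, and the conclusion concerns every sound certification method.

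**Primary Contributions.** For almost all trajectories of a non-resonant, exponentially stable polynomial closed loop, we find the exact logarithmic asymptotics of the conditioning of the monomial data (Theorem 1). This gives a sharp disturbance threshold for safety certification (Theorem 2). To leading order in the exponent, $M$ trajectories tolerate the $M$-th root of what one tolerates, whereas lengthening the trajectories gains nothing. The matrix inequality of [1] attains the threshold when the input matrix is constant and its model-based counterpart holds strictly (Lemma 4). For plants with an unactuated stable mode, the order $d^{n+1}$ persists under arbitrary bounded experiments (Theorem 3).

The proofs use Newton–Okounkov bodies [14], [15], which were connected to Vandermonde determinants in [16], and interpolation determinants in the spirit of [17].

## II. System Description

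### A. Notation

Let $\mathcal P_d$ be the space of complex polynomials of degree at most $d$ in $n$ variables. Put
$$D=\dim\mathcal P_d=\binom{n+d}{n},\qquad N=D-1,\qquad \ell_d=\frac{d^{n+1}}{(n+1)!}.$$
We write $\|\cdot\|$ for the Euclidean norm of a vector or of the coefficients of a polynomial, and for the induced matrix norm. For $\beta\in\mathbb Z^n$, $|\beta|=\sum_i|\beta_i|$. Products and integer powers of vectors are componentwise, and $\mu^\beta=\prod_i\mu_i^{\beta_i}$. Positive constants $C,c$ may change from line to line. They do not depend on $d$, on the disturbance, or on its bound.

We use three standard estimates. Let $K$ be bounded, and let $K_0\subset\mathbb R^n$ be compact with nonempty interior. For $d\geq1$ and $p\in\mathcal P_d$,
$$\sup_K\,(|p|+\|\nabla p\|)\le C^d\|p\|,\qquad \max_{K_0}|p|\ge C^{-d}\|p\|. \tag{1}$$
If $p=p_1\cdots p_r$, then Mahler's inequality [18] gives
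$$\|p_1\|\cdots\|p_r\|\le 2^{nd}\|p\|. \tag{2}$$

### B. Discrete-Time Input-Affine Polynomial Systems

**Definition 1 (Plant).** The plant is
$$x^+=f(x)+g(x)u+w=A\mathcal R(x)+B\mathcal G(x)u+w, \tag{3}$$
where $f,g$ are fixed polynomials with $f(0)=0$, $u\in U$, and $w\in W(\delta)=\{w:\|w\|^2\le\delta\}$. The vector $\mathcal R(x)\in\mathbb R^N$ lists all monomials of degrees $1$ to $d$, with $d\ge\deg f$. The matrix $\mathcal G(x)$ is a dictionary of monomials that represents $g$. Nothing is known about $A$ and $B$.

The state set $X\subset\mathbb R^n$, the input set $U\subset\mathbb R^m$, and the disjoint initial and unsafe sets $X_0,X_1\subset X$ are nonempty and compact. The set $X_0$ has nonempty interior. A controlled system is *robustly safe* if no trajectory from $X_0$ with disturbances in $W(\delta)$ meets $X_1$.

The data are $M$ input-state trajectories $x^l(\cdot),u^l(\cdot)$ of (3), each with $T\le\infty$ transitions. The next definition follows [3].

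**Definition 2 (Informative data).** A pair $(A',B')$ is *consistent* if it explains every recorded transition with a disturbance in $W(\delta)$. The data are *informative* if one causal controller with values in $U$ makes all consistent systems robustly safe.

No sound method can guarantee safety from data that are not informative.

### C. Robust Control Barrier Certificates

**Definition 3 (R-CBC [1]).** Let $\mathcal B(x)=x^\top Px$ with $P\succ0$, and let $0<\gamma_1<\gamma_2$. Suppose that
$$\mathcal B\le\gamma_1\ \text{ on }X_0,\qquad \mathcal B\ge\gamma_2\ \text{ on }X_1. \tag{4}$$
Then $\mathcal B$ is an R-CBC with controller $u=\kappa(x)$ if, for some $\lambda\in(0,1]$ and $\rho\ge0$ with $\rho\delta\le(1-\lambda)\gamma_2$,
$$\mathcal B(x^+)\le\lambda\mathcal B(x)+\rho\|w\|^2\quad\text{whenever }\mathcal B(x)<\gamma_2,\ w\in W(\delta). \tag{5}$$

An R-CBC makes $\{\mathcal B<\gamma_2\}$ invariant and so proves robust safety. Except in Lemma 1 and Theorem 3, the data are recorded under a known polynomial feedback $\kappa$, where $\kappa(0)=0$ and $\deg(\mathcal G\kappa)\le d$. Write $F=f+g\kappa$.

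**Assumption 1 (Safe operation).** There are $\mathcal B,\gamma_1,\gamma_2$ as in (4) and $\lambda_0\in(0,1)$ such that $\mathcal E=\{\mathcal B\le\gamma_2\}\subset X$, and $\kappa(x)\in U$ and $\mathcal B(F(x))\le\lambda_0\mathcal B(x)$ on $\mathcal E$. The recorded trajectories start in $\mathcal E$.

The eigenvalues $\mu_1,\dots,\mu_n$ of $F'(0)$ then lie in the open unit disc.

**Assumption 2 (Non-resonance).** All $\mu_i$ are nonzero, and $|\mu^\beta-1|\ge e^{-C|\beta|}$ for all $\beta\in\mathbb Z^n\setminus\{0\}$.

**Remark 1.** By the Borel–Cantelli lemma, Assumption 2 holds for almost every stable real matrix $F'(0)$. By Liouville's inequality, it also holds whenever the eigenvalues are nonzero, algebraic and multiplicatively independent.

> **Problem 1.** Under Assumptions 1 and 2, determine how small $\delta$ must be, as $d$ grows, for $M$ trajectories to be informative.

## III. Disturbance Threshold for Data-Driven R-CBCs

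We first show that a polynomial that is small on the data, but not on $X_0$, prevents certification. Let
$$C_*=\max\Big\{1,\ \max_{x\in X_0,\,u\in U}\operatorname{dist}\big(f(x)+g(x)u,\,X_1\big)\Big\}.$$

**Lemma 1 (Obstruction).** Let the data be generated with arbitrary inputs and with disturbances in $W(\delta/4)$. Suppose that a nonzero real $p\in\mathcal P_d$ satisfies $p(0)=0$ and
$$|p(x^l(k))|\le\frac{\sqrt\delta}{2C_*}\max_{X_0}|p|\quad\text{for all }l,k. \tag{6}$$
Then the data are not informative.

*Proof.* Let $\bar x$ maximize $|p|$ on $X_0$, and let $\bar u$ be the first input that a given controller applies from $\bar x$. Choose $b$ with $\|b\|\le C_*$ and $f(\bar x)+g(\bar x)\bar u+b\in X_1$. Replace $f$ by $f+b\,p/p(\bar x)$. Each residual changes by at most $\sqrt\delta/2$, so the new system is consistent. It moves from $\bar x$ into $X_1$ in one step. ∎

Next we describe how fast polynomials decay along trajectories. Assumptions 1 and 2 are in force through Lemma 4. Put $a_i=-\log|\mu_i|>0$.

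The eigenvalues are distinct and non-resonant. Poincaré's linearization theorem [19] therefore gives a local biholomorphism $\Phi$ of $\mathbb C^n$ with
$$\Phi(0)=0,\qquad F(\Phi(y))=\Phi(\mu y).$$
After rescaling $y$, the map $\Phi$ is defined and injective on the unit polydisc $\mathbb D^n$, and the Taylor coefficients of each component have absolute sum at most one. Let $\Omega=\Phi(\mathbb D^n)$.

Order $\mathbb N^n$ by $\langle a,\alpha\rangle$, breaking ties lexicographically. For $p\ne0$, the *leading exponent* $v(p)$ is the least exponent in the Taylor series of $p\circ\Phi$. Its coefficient is the *leading coefficient*, and $\nu(p)=\langle a,v(p)\rangle$. We have $v(p\tilde p)=v(p)+v(\tilde p)$. By Gaussian elimination,
$$\Gamma_d=\{v(p):0\ne p\in\mathcal P_d\}$$
has exactly $D$ elements. The *Newton–Okounkov body* $\Delta$ is the closed convex hull of $\bigcup_{d\ge1}\Gamma_d/d$. Define
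$$\Sigma_d=\sum_{\alpha\in\Gamma_d}\langle a,\alpha\rangle,\qquad \mathcal S=(n+1)!\int_\Delta\langle a,\xi\rangle\,d\xi. \tag{7}$$

**Lemma 2 (The exponent $\mathcal S$).**

(a) Every $\alpha\in\Gamma_d$ has $|\alpha|\le Cd$. Moreover, $\operatorname{vol}\Delta=1/n!$ and $\Sigma_d/\ell_d\to\mathcal S$.

(b) For every $\varepsilon>0$ there is $q$ such that, for all large $k$ and $d=kq$, all but $\varepsilon d^n$ elements of $\Gamma_d$ are sums of $k$ elements of $\Gamma_q$.

(c) We have
$$n(a_1\cdots a_n)^{1/n}\le\mathcal S\le a_1+\dots+a_n=-\log|\det F'(0)|. \tag{8}$$
The upper bound is attained if $F$ is linear or if $\max_i a_i<2\min_i a_i$.

*Proof.* A nonzero $p\in\mathcal P_d$ vanishes at the origin to order at most $d$, and so does $p\circ\Phi$. Hence $\nu(p)\le d\max_i a_i$, which gives $|v(p)|\le Cd$.

We use [14, Props. 2.1 and 3.1]. These concern a semigroup $\bigcup_d\Gamma_d\times\{d\}\subset\mathbb N^{n+1}$ that has $\Gamma_0=\{0\}$, satisfies $|\alpha|\le Cd$ on $\Gamma_d$, and generates $\mathbb Z^{n+1}$ as a group. They state that $\#\Gamma_d/d^n\to\operatorname{vol}\Delta$. They also state that, for each $\varepsilon>0$ and all large $q$, the $k$-fold sumset $k*\Gamma_q$ satisfies
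$$\lim_{k\to\infty}\frac{\#(k*\Gamma_q)}{(kq)^n}\ge\operatorname{vol}\Delta-\varepsilon .$$

Only the group condition remains to be checked. We have $0\in\Gamma_1$, and a Taylor polynomial of $(\Phi^{-1})_i$ of high order has the $i$-th unit vector as its leading exponent. So the condition holds. Since $\#\Gamma_d=D$, we obtain $\operatorname{vol}\Delta=1/n!$ and (b). The set $\Gamma_d$ fills $d\Delta\cap\mathbb Z^n$ up to $o(d^n)$ points, so Riemann sums give the limit in (a).

For (c), take a basis $p_1,\dots,p_D$ with distinct leading exponents. By the first paragraph, the square matrix of Taylor coefficients of the $p_j\circ\Phi$ of order at most $d$ is invertible. A nonzero term of its determinant gives an enumeration $\beta_1,\dots,\beta_D$ of $\{\beta\in\mathbb N^n:|\beta|\le d\}$ with $\nu(p_j)\le\langle a,\beta_j\rangle$. Summing yields
$$\Sigma_d\le\binom{n+d}{n+1}\sum_i a_i,$$
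which gives the upper bound.

Among subsets of the positive orthant of volume $1/n!$, the integral in (7) is smallest on the simplex $\{\xi\geq0:\langle a,\xi\rangle\le(a_1\cdots a_n)^{1/n}\}$. This gives the lower bound.

In the two stated cases, the components of $\Phi'(0)^{-1}x$ have the unit vectors as leading exponents. Thus $\Delta$ contains the standard simplex, and equals it by volume. ∎

**Remark 2.** Up to normalization, $\mathcal S$ is the expected vanishing order of the valuation $\nu$ [15], [20]. The inequalities (8) are known in that language. The upper one expresses the K-semistability of projective space, and the lower one is a volume comparison as in [21]. Our contribution is to show that $\mathcal S$ governs trajectory data.

Fix $M$, and list the *undisturbed* samples as
$$z_{Mk+l-1}=F^k(x^l(0)),\qquad k\ge0,\quad 1\le l\le M.$$
For a set $\Lambda=\{\alpha_1,\dots,\alpha_J\}\subset\Gamma_d$ in increasing order, put
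$$E(\Lambda)=\sum_{j}(J-j)\langle a,\alpha_j\rangle=\sum_{j<j'}\min\{\langle a,\alpha_j\rangle,\langle a,\alpha_{j'}\rangle\}.$$
The second expression shows that $E$ is monotone under inclusion.

**Lemma 3 (Sampling determinants).** Fix $C_0$. Let $p_1,\dots,p_J\in\mathcal P_d$ satisfy $\|p_j\|\le C_0^d$ and have distinct leading exponents, which form the set $\Lambda$.

(a) For all initial states in $\mathcal E$ and all distinct indices $i_1,\dots,i_J$,
$$\log\big|\det[p_j(z_{i_r})]_{r,j}\big|\le-E(\Lambda)/M+O(d^{n+1}).$$

(b) There is an index $i_0$, depending only on $F$, $\mathcal E$ and $M$, with the following property. Fix $q$, and let one such family, with leading coefficients equal to one, be given for each $d=qt^2$, $t=1,2,\dots$. Then, for almost all initial states in $\mathcal E^M$,
$$\log\big|\det[p_j(z_{i_0+i})]_{0\le i<J,\;j}\big|\ge-E(\Lambda)/M-o(d^{2n+1})\quad\text{as }t\to\infty .$$

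*Proof.* (a) Expanding $(p\circ\Phi)(\mu^ky)$ gives
$$|p(F^k(x))|\le C^d\|p\|e^{-k\nu(p)}\quad\text{for }x\in\Omega.$$
Trajectories from $\mathcal E$ enter $\Omega$ in bounded time, and $\nu(p)\le Cd$. Hence $|p(z_i)|\le C^d\|p\|e^{-i\nu(p)/M}$ for all initial states in $\mathcal E\cup\Omega$.

By the rearrangement inequality, each term of the determinant is at most $C^{dJ}e^{-E(\Lambda)/M}$. There are $J!$ terms and $J=O(d^n)$. This proves (a), also for complex initial states in $\Omega$.

(b) Choose $r>0$ such that $\Omega$ contains the closed polydisc of radius $2r$. Choose $\varrho\in(0,1)$ such that $\Phi$ maps the closed polydisc of radius $\varrho$ into that of radius $r$. Let
$$H=\det[p_j(z_i)]_{0\le i<J,\;j},$$
viewed as a polynomial in the $nM$ initial coordinates. By (a), for a suitable $C$,
$$\varphi=\log|H|+E(\Lambda)/M-Cd^{n+1}\le0\quad\text{on }\Omega^M.$$

*Step 1: a complex point where $H$ is large.* Choose $\theta$ with $\theta^M=\mu$, and take $x^l(0)=\Phi(\theta^{l-1}y)$. Then $z_i=\Phi(\theta^iy)$. Since the order on exponents is compatible with addition, the coefficient of $y^{\alpha_1+\dots+\alpha_J}$ in $H$ is the Vandermonde determinant $\det[\theta^{i\alpha_j}]$. Its modulus is
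$$e^{-E(\Lambda)/M}\prod_{j<j'}\big|1-\theta^{\alpha_{j'}-\alpha_j}\big|.$$

Let $\beta=\alpha_{j'}-\alpha_j$, so that $|\theta^\beta|\le1$. If $\langle a,\beta\rangle\ge1$, the corresponding factor is at least $1-e^{-1/M}$. For each $j$, only $O(d^{n-1})$ indices $j'$ remain, because their exponents lie in a slab of bounded width and have size $O(d)$. For these, Assumption 2 gives
$$|1-\theta^\beta|\ge|1-\mu^\beta|/M\ge e^{-Cd}.$$
The product is therefore at least $e^{-Cd^{2n}}$.

Cauchy's inequality at radius $\varrho$ loses a further factor $\varrho^{\sum_j|\alpha_j|}\ge e^{-Cd^{n+1}}$. By the maximum principle, $\varphi\ge-Cd^{2n}$ at some point whose $nM$ coordinates all have modulus $r$.

*Step 2: passage to real points.* Consider the slit disc $\{|\zeta|<2r\}\setminus[-r/2,r/2]$. Its harmonic measure, seen from any point of $|\zeta|=r$, dominates a fixed positive multiple of Lebesgue measure on $[-r/4,r/4]$. So every $\phi\le0$ that is subharmonic on the closed disc satisfies
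$$\phi(\zeta)\le c\int_{-r/4}^{r/4}\phi(x)\,dx\quad\text{for }|\zeta|=r.$$
Apply this to each variable of $\varphi$ in turn. With $Q=[-r/4,r/4]^n$, Step 1 gives $\int_{Q^M}|\varphi|\le Cd^{2n}$.

The numbers $1/d$ are summable over $d=qt^2$. Hence $\varphi/d^{2n+1}\to0$ almost everywhere on $Q^M$.

Finally, choose $k_0$ with $F^{k_0}(\mathcal E)\subset Q$, and set $i_0=Mk_0$. The Jacobian determinant of $F^{k_0}$ is a nonzero polynomial, so preimages of null sets are null. This proves (b). ∎

The quantitative form of the rank condition is
$$\sigma_d(I)=\min_{p\in\mathcal P_d,\ \|p\|=1}\ \sup_{0\le i<I}|p(z_i)|,\qquad I\le\infty .$$

**Theorem 1 (Conditioning of convergent trajectories).** Let Assumptions 1 and 2 hold, and fix $M$. For almost all initial states in $\mathcal E^M$ and every $\eta>0$,
$$\log\sigma_d(I)=-\big(\mathcal S/M+o(1)\big)\ell_d\quad\text{as }d\to\infty,$$
uniformly over $(1+\eta)N\le I\le\infty$.

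*Proof.* The error in Lemma 3(b) is too large to control one singular value directly. We first control a block of them.

*Step 1: a block of singular values.* Fix a small rational $\tau>0$. Take $q$ from Lemma 2(b) with $\varepsilon=\tau^2$, and let $d=qt^2$. For $i_0+D\le I\le d^{n+2}$, let $\varsigma_1\ge\dots\ge\varsigma_D$ be the singular values of the map $p\mapsto(p(z_i))_{i<I}$. Put $\Pi_J=\varsigma_1\cdots\varsigma_J$. Let $E_J$ be the value of $E$ on the $J$ smallest elements of $\Gamma_d$, which is its minimum over subsets of size $J$.

Gram–Schmidt, run in decreasing order of leading exponents, gives an orthonormal basis of $\mathcal P_d$ with distinct leading exponents. In this basis there are $e^{O(d^n\log d)}$ minors of size $J$, and $\Pi_J$ is at most their Euclidean norm. Lemma 3(a) gives
$$\log\Pi_J\le-E_J/M+O(d^{n+1}). \tag{9}$$

Let $h=\lceil\tau d^n\rceil$ and $J\in\{D-2h,D-h\}$. Let $\Lambda$ consist of the $J$ smallest elements of $t^2*\Gamma_q$. At most $\tau^2d^n$ elements of $\Gamma_d$ are missing from this sumset, so
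$$E(\Lambda)\le E_J+\tau^2d^n\Sigma_d .$$

For each element of $\Gamma_q$, fix a polynomial in $\mathcal P_q$ with that leading exponent and leading coefficient one. Products of $t^2$ of these realize $\Lambda$, have leading coefficient one, and have norm at most $C_0^d$ for a fixed $C_0$. Their sampling determinant is at most $\Pi_JC_0^{dJ}$. Lemma 3(b) now gives, for almost all initial states and all large $t$,
$$\log\Pi_J\ge-E_J/M-C\tau^2d^{2n+1}. \tag{10}$$
Here and for the rest of this proof, constants multiplying powers of $\tau$ do not depend on $\tau$.

The difference $E_j-E_{j-1}$ is the sum of the $j-1$ smallest weights $\langle a,\alpha\rangle$ on $\Gamma_d$. For $j>D-2h$, it equals $\Sigma_d+O(\tau d^{n+1})$. Comparing (9) and (10) at the two values of $J$ gives
$$\frac1h\sum_{D-2h<j\le D-h}\log\varsigma_j=-\frac{\Sigma_d}{M}+O(\tau d^{n+1}).$$
By Lemma 2(a), for all large $t$,
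$$\log\varsigma_D\le-(\mathcal S/M-C\tau)\ell_d,\qquad \log\varsigma_{D-2h}\ge-(\mathcal S/M+C\tau)\ell_d. \tag{11}$$
We discard the union of the exceptional null sets over all rational $\tau$.

*Step 2: the upper bound.* Take $I=d^{n+2}$ and a unit right singular vector $p$ for $\varsigma_D$. For $i\ge I$ we have $\|z_i-z_{I-1}\|\le Ce^{-cI}$. By (1),
$$\sigma_d(\infty)\le\varsigma_D+C^de^{-cd^{n+2}}.$$
The quantity $\sigma_d(\infty)$ is nonincreasing in $d$, and consecutive numbers $qt^2$ have ratio tending to one. Letting $\tau\to0$ gives $\limsup_d\ell_d^{-1}\log\sigma_d(\infty)\le-\mathcal S/M$ over all degrees.

*Step 3: the lower bound.* We use the fact that one small polynomial has many small multiples. Choose $\varepsilon>0$ with $(1+\varepsilon)^n<1+\eta$, and then $\tau$ with $2\tau(1+\varepsilon)^n<\varepsilon^n/n!$.

Given any large $d$, let $d'$ be the least number $qt^2\ge(1+\varepsilon)d$. Use Step 1 at degree $d'$, with the corresponding $D'$ and $h'$, and with $I'=i_0+D'\le(1+\eta)N$.

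Let $p\in\mathcal P_d$ have norm one. The space $p\,\mathcal P_{d'-d}$ has dimension at least $(\varepsilon d)^n/n!>2h'$. It therefore contains a nonzero element $p\tilde p$ in the span of the first $D'-2h'$ right singular vectors. By (1) and (2),
$$2^{-nd'}\varsigma_{D'-2h'}\|\tilde p\|\le\Big(\sum_{i<I'}|p\tilde p(z_i)|^2\Big)^{1/2}\le C^d\|\tilde p\|\max_{i<I'}|p(z_i)|.$$
With (11), this gives
$$\liminf_{d}\ \ell_d^{-1}\log\sigma_d\big(\lceil(1+\eta)N\rceil\big)\ge-(1+\varepsilon)^{n+1}(\mathcal S/M+C\tau).$$
Let $\tau\to0$ and then $\varepsilon\to0$. Since $\sigma_d(I)$ is nondecreasing in $I$, the theorem follows. ∎

We can now solve Problem 1.

**Theorem 2 (Sharp disturbance threshold).** Let Assumptions 1 and 2 hold, and fix $M$. For almost all initial states in $\mathcal E^M$ and all $s,\eta>0$, the following holds for all large $d$, with
$$\sqrt\delta=e^{-s\ell_d}.$$

(i) Let $s>\mathcal S/M$ and $MT\ge(1+\eta)N$. For every disturbance realization in $W(\delta)$, the data are informative. Moreover, $\mathcal B$ is an R-CBC with controller $\kappa$ for every consistent system.

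(ii) Let $s<\mathcal S/M$. For every $T\le\infty$ and every disturbance realization in $W(\delta/4)$, the data are not informative.

*Proof.* Near the origin, $F$ is a contraction in the norm $\sqrt{\mathcal B}$, and trajectories from $\mathcal E$ arrive there in bounded time. So, for small $\delta$, the recorded states remain in $\mathcal E$ and satisfy
$$\|x^l(k)-F^k(x^l(0))\|\le C\sqrt\delta\quad\text{for all }k. \tag{12}$$

(i) Write $\sigma=\sigma_d(MT)$. By Theorem 1, $\sqrt\delta/\sigma\le e^{-c\ell_d}$. By (1) and (12), for large $d$,
$$\sup_{l,\ k<T}|p(x^l(k))|\ge\tfrac12\sigma\|p\|\quad\text{for all }p\in\mathcal P_d. \tag{13}$$

Let $F+e$ be the closed loop of a consistent system. The components of $e$ lie in $\mathcal P_d$ and vanish at the origin. They are at most $2\sqrt\delta$ in modulus at the samples in (13), so their norms are at most $4\sqrt\delta/\sigma$. By (1),
$$\|e(x)\|\le C^de^{-c\ell_d}\|x\|=o(1)\|x\|\quad\text{on }\mathcal E.$$

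Fix $\pi>0$ and $\lambda<1$ with $(1+\pi)\lambda_0<\lambda$. Young's inequality gives (5) for large $d$, with $\rho=(1+1/\pi)\|P\|$. The condition $\rho\delta\le(1-\lambda)\gamma_2$ also holds for large $d$.

(ii) It suffices to treat $T=\infty$, since shortening a record enlarges the consistent set. Let $r=\lceil d^{2/3}\rceil$. Apply Theorem 1 at degree $d-(M+1)r$, and take a real or imaginary part. This gives a real polynomial $p_0$ of at most that degree with $\|p_0\|=1$ and $|p_0(z_i)|\le\sqrt\delta$ for all $i$. By (12), $|p_0|\le C^d\sqrt\delta$ at the recorded states. Define
$$p(x)=p_0(x)\,x_1^r\prod_{l=1}^M\prod_{k<r}\big(x_1-x_1^l(k)\big)\in\mathcal P_d .$$

This polynomial vanishes at the origin and at all samples with $k<r$. For $k\ge r$, (12) gives $|x_1^l(k)|\le Ce^{-cr}$, and hence
$$|p(x^l(k))|\le C^de^{-cr^2}\sqrt\delta .$$
On the other hand, $\max_{X_0}|p|\ge C^{-d}$ by (1) and (2). Since $r^2\ge d^{4/3}$, condition (6) holds for large $d$, and Lemma 1 applies. ∎

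**Remark 3.** Part (ii) includes undisturbed data. It also shows that excitation by disturbances in $W(\delta/4)$ does not move the threshold. By Lemma 2(c), among admissible closed loops with a given Jacobian, the linear one has the worst exponent.

The condition of [1] replaces the pointwise disturbance bound by an energy bound and uses Young's inequality. In the following setting, neither step changes the exponent. Write $\mathcal R(x)=\mathbb L(x)x$ by factoring from each monomial its variable of lowest index. Write $F=A_{\rm cl}\mathcal R$. Then $\mathbb F(x)=A_{\rm cl}\mathbb L(x)$ does not depend on $d$.

**Lemma 4 (The condition of [1] attains the threshold).** In Theorem 2(i), let $M=1$, $T=\lceil(1+\eta)N\rceil$ and $\mathcal G=\mathbb I_m$. Suppose that $\mathbb F(x)^\top P\,\mathbb F(x)\preceq\lambda_0P$ on $\mathcal E$. Then the conditions of [1, Thm. 2] are feasible for all large $d$.

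*Proof.* Let $\mathsf R$, $\mathsf X$ and $\mathsf W$ have columns $\mathcal R(x(k))$, $x(k+1)$ and $w(k)$ for $k<T$. Write $\kappa=K\mathcal R$ and $Z=P^{-1}$, and let $\hat{\mathsf R}=[\mathbb I_N;K]\mathsf R$. Take $\lambda,\pi$ as in the proof of Theorem 2.

Besides (4) and the scalar condition on $\rho\delta$, the cited theorem requires $\mathcal H(x)$ with $\mathsf R\mathcal H(x)=\mathbb L(x)Z$, and a multiplier $\alpha_0>0$, such that
$$-\lambda\xi^\top Z\xi+2\chi^\top\hat{\mathsf R}\mathcal H(x)\zeta-\frac{\zeta^\top Z\zeta}{1+\pi}-\alpha_0\Big(\|\mathsf X^\top\xi-\hat{\mathsf R}^\top\chi\|^2-T\delta\|\xi\|^2\Big)\le0$$
for all vectors $\xi,\chi,\zeta$ whenever $\mathcal B(x)<\gamma_2$.

By (13), the least singular value of $\mathsf R$ is at least $\sigma/2$. Take $\mathcal H=\mathsf R^\top(\mathsf R\mathsf R^\top)^{-1}\mathbb LZ$, and put $e=[\mathbb I_N;K]^\top\chi-A_{\rm cl}^\top\xi$. Then
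$$\mathsf X^\top\xi-\hat{\mathsf R}^\top\chi=\mathsf W^\top\xi-\mathsf R^\top e,\qquad \chi^\top\hat{\mathsf R}\mathcal H\zeta=\xi^\top\mathbb FZ\zeta+e^\top\mathbb LZ\zeta .$$
Let $b=\max_{\mathcal E}\|\mathbb LZ\|\le C^d$. Since $(1+\pi)\lambda_0<\lambda$, there is $\vartheta>0$, independent of $d$, such that the quadratic form is at most
$$-\vartheta\big(\|\xi\|^2+\|\zeta\|^2\big)+2b\|e\|\|\zeta\|-\tfrac18\alpha_0\sigma^2\|e\|^2+2\alpha_0T\delta\|\xi\|^2 .$$
For $\alpha_0=8b^2/(\vartheta\sigma^2)$, this is nonpositive once $2\alpha_0T\delta\le\vartheta$. That holds for large $d$, because $\delta/\sigma^2\le e^{-c\ell_d}$. ∎

One may try to escape the threshold by using probing inputs. A single unactuated stable mode prevents this from changing the order of the exponent, even if all other states are fully actuated. Assumptions 1 and 2 are not needed here.

**Theorem 3 (Arbitrary inputs).** Suppose that a nonzero real polynomial $\psi$ with $\psi(0)=0$ and a number $\mu_0\in(0,1)$ satisfy
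$$|\psi(f(x)+g(x)u)|\le\mu_0|\psi(x)|\quad\text{on }X\times U.$$
There are $C,c,\delta_0,d_0>0$, independent of $M$ and $T$, with the following property. If $d\ge d_0$ and
$$\exp\big(Cd-c\,d^{n+1}/M\big)\le\delta\le\delta_0,$$
then no $M$ trajectories in $X$, with inputs in $U$ and disturbances in $W(\delta/4)$, are informative.

*Proof.* Along the data, $|\psi(x^l(k))|\le C\max\{\mu_0^k,\sqrt\delta\}$. Put
$$r=\Big\lfloor\frac{d}{2\deg\psi}\Big\rfloor,\qquad k_1=\Big\lfloor\frac{\dim\mathcal P_{\lfloor d/2\rfloor}-1}{M}\Big\rfloor .$$
By counting dimensions, some nonzero real $p_0\in\mathcal P_{\lfloor d/2\rfloor}$ vanishes at all samples with $k<k_1$. For $p=\psi^rp_0$, estimates (1) and (2) give
$$\sup_{l,k}|p(x^l(k))|\le C^d\max\{\mu_0^{rk_1},\delta^{r/2}\}\max_{X_0}|p| .$$
For large $d$, we have $rk_1\ge c\,d^{n+1}/M-d$ and $r-1\ge cd$. With suitable constants, the lower bound on $\delta$ makes the first term satisfy (6), and the bound $\delta\le\delta_0$ does the same for the second. Lemma 1 applies. ∎

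**Remark 4 (Many short trajectories).** In Theorem 3, $M=o(N)$ trajectories cannot guarantee informativity at any level $\delta=e^{-O(d)}$. By contrast, under Assumption 1, $N$ trajectories of length one tolerate an amplitude of order $1/N$.

To see this, choose the initial states in $\mathcal E$ to maximize $|\det[\mathcal R(x^1)\ \cdots\ \mathcal R(x^N)]|$. By Cramer's rule, every consistent closed loop is within $2N\sqrt\delta$ of $F$ on $\mathcal E$. Hence $\{\mathcal B<\gamma_2\}$ is robustly invariant for all of them if
$$(2N+1)\sqrt{\delta\|P\|}<(1-\sqrt{\lambda_0})\sqrt{\gamma_2}.$$

## IV. Case Studies

Both examples are computed exactly.

**Planar systems with a curved slow direction.** Let $n=2$, let Assumptions 1 and 2 hold, and suppose that $2a_1<a_2<5a_1$. Use coordinates in which $F'(0)$ is diagonal, and suppose that $x_1^2$ has a nonzero coefficient in $F_2$. We claim that
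$$\mathcal S=2a_1+\tfrac12a_2<a_1+a_2. \tag{14}$$

The conjugacy equation shows that $x_1$ and $x_2$ vanish to orders exactly one and two along the curve $\Phi(y_1,0)$. Since $a_2>2a_1$, we have $v(x_2)=(2,0)$.

By counting coefficients, some nonzero $p\in\mathcal P_2$ vanishes to order at least five along this curve. Its constant and $x_1$ coefficients are zero. Its $x_2$ coefficient is nonzero, because $x_1^2,x_1x_2,x_2^2$ have the distinct orders $2,3,4$. Since $a_2<5a_1$, it follows that $v(p)=(0,1)$. Osculating curves are used similarly in [22].

Thus $\Delta$ contains the triangle with vertices $(0,0)$, $(2,0)$ and $(0,\frac12)$. This triangle has area $\frac12$, so it equals $\Delta$, and (14) follows. As $a_2/a_1\to4$, the ratio of $\mathcal S$ to the lower bound in (8) tends to one.

**A plant with one unactuated state.** Consider
$$x_1^+=\tfrac12x_1+w_1,\qquad x_2^+=\tfrac1{15}x_2+u+w_2,$$
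with $X=[-3,3]^2$, $X_0=[-1,1]^2$, $X_1=[2,3]^2$ and $U=[-2,2]$. Both assumptions hold for $\kappa=0$ and for $\kappa=x_1^2/10$, with $P=\mathbb I_2$, $\gamma_1=2$ and $\gamma_2=4$.

The first feedback gives $\mathcal S=\log30\approx3.40$. The second has the same Jacobian, but (14) gives $\mathcal S=\log(4\sqrt{15})\approx2.74$. Theorem 3 applies with $\psi=x_1$, so the order $d^3$ is optimal among all single-trajectory experiments in $X$.

The effect is already severe for $d=3$, the degree used in the first case study of [1]. Take $\kappa=0$, $x(0)=(1,1)$ and no disturbance. For the nine exponents with $1\le|\alpha|\le3$, put $m_\alpha=2^{-\alpha_1}15^{-\alpha_2}$ and
$$p(x)=\sum_\alpha\frac{x^\alpha}{\prod_{\beta\ne\alpha}(m_\alpha-m_\beta)}.$$
Then $p(x(k))$ is the divided difference of $t^k$ at the nine nodes $m_\alpha$. It vanishes for $k<8$. For $k\geq8$, it is the complete symmetric polynomial of degree $k-8$ in the nodes, which is at most one because $\sum_\alpha m_\alpha<1$.

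The coefficient of $x_2^3$ exceeds $30^{10}/15^3$ in modulus. Chebyshev's inequality on the segment $x_1=0$ gives $\max_{X_0}|p|>4\times10^{10}$. Since $C_*<5$, Lemma 1 shows that this entire infinite trajectory is uninformative for every $\delta\ge10^{-19}$. Yet its first nine samples already give a monomial data matrix of full row rank.

## V. Conclusion

For a fixed non-resonant polynomial closed loop with a quadratic certificate, we determined the leading exponent of the disturbance level at which almost every trajectory certifies safety, as the dictionary degree grows. The exponent has order $d^{n+1}$. Its constant is an integral over a Newton–Okounkov body, divided by the number of trajectories. For plants with an unactuated stable mode, no bounded input design improves this order.

We have not determined the best constant under designed inputs. The results also do not cover persistent probing of plants that have no such mode.
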